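\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\bfn}{\boldsymbol{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Vmin}{V_{\min}}

\title{Sharp Limits on Entropy Collapse and Sequential Commitment for
Bayesian Decision Trees with Catalan-Exponential Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

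\begin{document}
\maketitle

\begin{abstract}
How soon can one commit to the size of a Bayesian decision tree?
\citet{jakaite2026} state an exponential rate of entropy collapse for
Dirichlet-Multinomial trees with a Catalan-exponential prior, and suggest
entropy as a sequential stopping criterion. We find the best possible
exponents when the true tree is drawn from the prior and its thresholds must be
learned. Suppose that the size prior has geometric rate $r$, thresholds are
uniform within each cell, and there are $C$ classes. Put $s=\sqrt{1-r}$ and
$\kappa=\min\{1,(C-1)/2\}$. We prove three results, in every fixed dimension.
First, the least probability of misidentifying the size from $N$ observations
is $N^{-\min\{s,\kappa\}+o(1)}$, and so is the expected posterior entropy.
Second, the least expected sample size of a sequential rule with error $\delta$
is $\delta^{-\max\{1/s-1,\,1/\kappa\}+o(1)}$. An entropy threshold that rises
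linearly in time attains this exponent.
Third, the time until the entropy falls below a small \emph{fixed} threshold is
almost surely finite but has infinite mean, for every $r\in(0,1)$ and every
$C\ge2$. The mean is also infinite for every rule that guarantees a small
posterior error at the moment of commitment. For Beta-distributed thresholds
and $C\ge4$ we locate the exact value of $r$ at which the mean becomes finite.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian decision tree carries a posterior distribution over its number of
leaves. \citet{jakaite2026} propose that one should commit to a tree model once
the entropy of the weights on tree sizes has collapsed. For a fixed true tree
they state an overfitting rate $N^{-(C-1)/2}$ for the posterior (their
Section~4.2) and exponential collapse for WAIC weights (their Section~8.1).
They leave the sequential problem for future work (their Section~8.3).

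Their arguments compare given partitions. When partitions are unknown, the data
must also exclude leaves too small to have been observed. A Catalan-exponential
prior produces long branches of nested cells often enough for this to change the
answer. We measure the effect in the well-specified setting, where the posterior
is the optimal basis for decisions. Our lower bounds therefore apply to every
weighting scheme, including WAIC. In this introduction thresholds are uniform,
and $s,\kappa$ are as in the abstract.

\paragraph{Rate of entropy collapse (Section~\ref{sec:fixed}).}
The Bayes error and the expected entropy both have exponent $\min\{s,\kappa\}$
(Theorem~\ref{thm:fixed}). For $C\ge3$ this is $\sqrt{1-r}$, whatever the number
of classes or features. Thus the sparsity parameter of the prior enters the
exponent, and not only the constant. Under the Chipman prior the exponent is
$\kappa$, which is strictly larger when $C\ge3$.

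\paragraph{Optimal sequential commitment (Section~\ref{sec:sequential}).}
A fixed design needs $\delta^{-\max\{1/s,1/\kappa\}+o(1)}$ observations for error
$\delta$. Sequential sampling replaces $1/s$ by $1/s-1$ and can do no more
(Theorem~\ref{thm:seq}).

\paragraph{Commitment at a fixed threshold (Section~\ref{sec:threshold}).}
For each $t>s$ and each small enough threshold, the entropy stays above the
threshold at \emph{all} times up to $N$ with probability at least $cN^{-t}$
(Theorem~\ref{thm:threshold}). Since $s<1$, the expected waiting time is
infinite. The proof follows a branch on which, each time the data resolve one
cell, they reveal a smaller unresolved cell inside it.

\paragraph{Related work.}
The two priors on tree shapes go back to \citet{denison1998} and
\citet{chipman1998}. \citet{rockova2020} prove posterior contraction for
regression trees and bound the size of posterior trees, without identifying it
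exactly.

\emph{Order identification.}
The closest results are those of \citet{chambaz2008}. At a fixed true parameter
they give exponential upper bounds on underestimating a model order and
polynomial upper bounds on overestimating it, also in change-point models; see
\citet{lian2008} for consistency in such models. Fixed-parameter bounds do not
determine averages over the prior, which is where $s$ arises. The term $(C-1)/2$
in $\kappa$ is the familiar Occam factor of a local prior \citep{johnson2010}.
We know of no earlier matching bounds for the Bayes error or the sequential cost
of identifying a tree's size.

\emph{Sequential analysis.}
For separated hypotheses, stopping when the posterior risk falls below a constant
is asymptotically optimal \citep{kiefer1963,lorden1967}. Without separation,
moving boundaries are used \citep{lai1988}, and exit times from square-root
boundaries can have infinite mean \citep{blackwell1964}. In those problems a
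parameter lies on or near the boundary between hypotheses. Our infinite mean
comes instead from unbounded depth. Our linear boundary has the form introduced
by \citet{bickel1967}.

\emph{Branching random walks.}
The number $s$ is a Cram\'er root. For Galton--Watson trees, its role as the tail
exponent of extreme products along branches is known \citep{jelenkovic2015}.
Proposition~\ref{prop:small} adapts the standard first-moment and tilting
arguments to the form we need. Our contribution is the three statistical theorems.

\paragraph{Paper organisation.}
Section~\ref{sec:model} fixes notation, and Section~\ref{sec:small} studies small
leaves. Sections~\ref{sec:fixed}--\ref{sec:threshold} contain the main theorems.
Section~\ref{sec:discussion} gives their consequences and scope.

\section{Model}
\label{sec:model}

\subsection{Trees with Dirichlet-Multinomial leaves}

Fix $d\ge1$, $C\ge2$, $\nu>0$ and $\alpha\ge1/2$. (All lower bounds hold for
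every $\alpha>0$.) A \emph{box} is a product of intervals $[a_i,b_i)$, and $|B|$
is the volume of a box $B$. A \emph{shape} is a finite ordered full binary tree.
A \emph{tree} $T$ is a shape with a coordinate and a fraction $U\in(0,1)$ attached
to each internal node. The root's cell is $[0,1)^d$. Each internal node cuts its
cell along its coordinate and gives the lower fraction $U$ to its left child.
We identify nodes with their cells. Let $K$ be the number of leaves, $V_\eta$ the
volume of node $\eta$, and $\Vmin$ the smallest leaf volume.

Given the shape, all coordinates and fractions are independent. Coordinates are
uniform on $\{1,\dots,d\}$ and fractions are $\mathrm{Beta}(\nu,\nu)$. The main
case is $\nu=1$, the population version of the local uniform threshold rule in
the sampler of \citet{jakaite2026}. Let $\lambda$ be the measure on trees that
gives each shape mass one and draws the cuts in this way. For $0<\rho<1$ put
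\[
 \lambda_\rho(dT)=(\rho/4)^{K-1}\lambda(dT),\qquad \mu_\rho=1-\sqrt{1-\rho}.
\]

Leaves have independent class probabilities
$\theta_\ell\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Given $(T,\theta)$, the
observations $(X_i,Y_i)$ are i.i.d., with $X_i$ uniform on $[0,1)^d$ and
$Y_i\sim\theta_\ell$ when $X_i\in\ell$. Write $\cD_n$ for the first $n$
observations, $\Pi_n$ for the posterior, and $\Pp$ for the joint law of parameters
and data. The marginal likelihood is $\cL_n(T)=\prod_\ell p(\bfn_\ell)$, where
$\bfn_\ell$ lists the class counts in $\ell$ and
$p(\bfn)=\E\prod_c\theta_c^{n_c}$.

Positive constants $c,A$ may change from line to line. They depend only on the
model and on exponents that have been fixed. Stirling's formula gives
$p(\bfn)\ge c(1+|\bfn|)^{-A}\max_\theta\prod_c\theta_c^{n_c}$, where
$|\bfn|=\sum_c n_c$. Also
$p(\bfn+\bfn')\le p(\bfn')\max_\theta\prod_c\theta_c^{n_c}$. Hence
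\begin{equation}
 p(\bfn)\,p(\bfn')\ge c\,(1+|\bfn|)^{-A}\,p(\bfn+\bfn').
 \label{eq:split}
\end{equation}

\subsection{Priors on shapes}

A \emph{Catalan prior with rate} $r\in(0,1)$ draws $K$ from a positive mass
function $\pi$ with $\pi(k+1)/\pi(k)\to r$, and then draws one of the $\Cat_{K-1}$
shapes uniformly. Here $\Cat_n$ is the $n$th Catalan number. The prior on trees is
$w(K)\lambda(dT)$ with $w(k)=\pi(k)/\Cat_{k-1}$. As $w(k+1)/w(k)\to r/4$, for all
$k\ge1$ and $j\ge0$ we have
\begin{equation}
 w(k+j)\ge c_\rho(\rho/4)^j\,w(k)\quad(\rho<r),\qquad
 w(k)\le A_\rho(\rho/4)^{k-1}\quad(\rho>r).
 \label{eq:weights}
\end{equation}
The Catalan-exponential formula $e^{-\gamma(k-1)}/\Cat_{k-1}$ has two readings,
and both are covered. As the law of $K$, which is how \citet{jakaite2026} tabulate
it, it has $r=e^{-\gamma}/4$. As the mass of each shape, it has $r=e^{-\gamma}$.

The \emph{Chipman prior} splits each node at depth $D$ independently with
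probability $\alpha_s(1+D)^{-\beta}$, where $0<\alpha_s<1$ and $\beta>0$. Under
either prior $K$ has an exponential tail. For the Chipman prior this holds because
the subtrees below a fixed depth are dominated by subcritical Galton--Watson trees.

\subsection{Commitment rules and exponents}

A \emph{rule} is an almost surely finite stopping time $\tau$ together with an
estimate $\hat k$ based on $\cD_\tau$. Its \emph{error} is $\Pp(\hat k\ne K)$. Put
\[
 e_n=1-\max_k\Pi_n(K=k),\qquad H_n=-\sum_k\Pi_n(K=k)\log\Pi_n(K=k).
\]
Then $e_n\le-\log(1-e_n)\le H_n$. The error of a rule is at least $\E e_\tau$,
with equality when $\hat k$ is the posterior mode.

The function $\phi(t)=\E U^{-t}$ increases continuously from $1$ to $\infty$ on
$[0,\nu)$. For a Catalan prior define $s\in(0,\nu)$ and $\kappa$ by
\begin{equation}
 \mu_r\,\phi(s)=1,\qquad \kappa=\min\{\nu,(C-1)/2\}.
 \label{eq:exponents}
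\end{equation}
When $\nu=1$ we have $\phi(t)=1/(1-t)$, so $s=\sqrt{1-r}$. For the Chipman prior
keep the same $\kappa$ and put $s=\nu$.

\section{Small Leaves}
\label{sec:small}

\subsection{Prior mass}

\begin{proposition}[Frequency of small leaves]\label{prop:small}
\textup{(a)} Under either prior, $\E\sum_\eta V_\eta^{-a}<\infty$ for $0<a<s$,
where the sum runs over all nodes. In particular $\Pp(\Vmin\le v)\le Av^a$.

\textup{(b)} For a Catalan prior and $t>s$ there is $\rho<r$ with the following
property. For every large $L$ there are $j\le A\log L$ and a set $\cR$ of $j$-leaf
trees, each with a leaf of volume in $[1/(2L),1/L]$, such that
$\lambda_\rho(\cR)\ge L^{-t}$. In particular $\Pp(\Vmin\le v)\ge cv^t$ for $0<v\le1$.
\end{proposition}

\begin{proof}
We have $\sum_n\Cat_n(\rho/4)^n=2\mu_\rho/\rho$. Each step of the path from the
root to a marked node consists of an internal node, one of two directions, and an
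arbitrary side shape. Its total $\lambda_\rho$-weight is therefore
$(\rho/4)\cdot2\cdot2\mu_\rho/\rho=\mu_\rho$. By symmetry of the Beta law, a node
at depth $D$ has volume $e^{-S_D}$, where $S_D$ is a sum of $D$ independent copies
of $-\log U$.

(a) For a Catalan prior choose $\rho>r$ with $\mu_\rho\phi(a)<1$. By
\eqref{eq:weights} the expectation is at most $A\sum_D(\mu_\rho\phi(a))^D$. For
the Chipman prior it equals $\sum_D(2\alpha_s\phi(a))^D/(D!)^\beta$. Both series
converge, and Markov's inequality gives the tail bound.

(b) Choose $\rho<r$ so that the root $s'$ of $\mu_\rho\phi(s')=1$ is less than $t$.
Multiplying the density of a step $\xi=-\log U$ by $\mu_\rho e^{s'\xi}$ gives a
probability density, which has finite mean because $s'<\nu$. Let $\tilde\Pp$ be
the law of this tilted walk and $W=[\log L,\log 2L]$. Then
\[
 \mu_\rho^D\,\Pp(S_D\in W)\ge(2L)^{-s'}\,\tilde\Pp(S_D\in W).
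\]
By the renewal theorem, the probability that the tilted walk visits $W$ has a
positive limit. By the law of large numbers, the walk is beyond $W$ after
$A\log L$ steps with probability tending to one. So the left side, summed over
$D\le A\log L$, is at least $cL^{-s'}$.

This sum is the weight of trees with a marked leaf of depth at most $A\log L$ and
volume in $[1/(2L),1/L]$. After normalisation the $D$ side shapes are i.i.d.,
independent of $S_D$, and of finite mean size since $\rho<1$. By Markov's
inequality at least half the weight lies on trees with at most $A'\log L$ leaves.
Forgetting the mark and choosing the best $j$ loses a factor of at most
$(A'\log L)^2$. What remains exceeds $L^{-t}$ for large $L$. The last claim
follows from \eqref{eq:weights} with $k=1$.
\end{proof}

\subsection{Effect on the posterior}

Write $T\oplus R$ for the tree obtained by replacing a designated leaf of $T$ with
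the tree $R$, rescaled to that leaf's cell.

\begin{lemma}[Grafting]\label{lem:graft}
Fix a Catalan prior, $\rho<r$ and the data $\cD_n$. To each tree $T$ in a set $\cE$
assign, measurably, a designated leaf and a set $\cR_T$ of trees with
\[
 \int_{\cR_T}\cL_n(T\oplus R)\,\lambda_\rho(dR)\ge\Lambda\,\cL_n(T).
\]
Suppose that all these trees $T\oplus R$ lie in $\cE'$ and that none arises from
more than $J$ pairs $(T,R)$. Then $\Pi_n(\cE')\ge c_\rho\Lambda J^{-1}\Pi_n(\cE)$.
\end{lemma}

\begin{proof}
The posterior is proportional to $w(K)\cL_n(T)\lambda(dT)$. Partition the pairs
$(T,R)$ by the two shapes and the position of the designated leaf. On each part,
grafting concatenates two lists of independent cuts, so it is injective and carries
$\lambda\otimes\lambda$ to $\lambda$. Apply \eqref{eq:weights} and sum over the
parts. Each tree of $\cE'$ is counted at most $J$ times.
\end{proof}

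Let $\cS_{n,M}$ be the event that some leaf contains fewer than $M$ of
$X_1,\dots,X_n$.

\begin{proposition}[Sparse leaves force uncertainty]\label{prop:sparse}
Under a Catalan prior, for every $n$ and every data set:

\textup{(a)} $\Pi_n(\cS_{n,M})\le A_M\,e_n$, where $A_M$ depends only on $M$ and
the model;

\textup{(b)} $e_n\ge c\,(\min_{i\le n}X_{i1})^\nu$ for $n\ge1$.
\end{proposition}

\begin{proof}
Let $k$ be a posterior mode, so that $\Pi_n(K=k+1)\le e_n$.

(a) In a tree of $\{K=k\}\cap\cS_{n,M}$, designate the leftmost leaf with fewer
than $M$ points and graft any two-leaf tree. The new left child is the leftmost
such leaf of the result, so $J=1$. By \eqref{eq:split} and Lemma~\ref{lem:graft},
$e_n\ge cM^{-A}\Pi_n(\{K=k\}\cap\cS_{n,M})$. The rest of $\cS_{n,M}$ has posterior
mass at most $e_n$.

(b) Designate the leftmost leaf, whose lower corner is the origin. Cut it along
coordinate~1 with $U\le x=\min_iX_{i1}$. The new left child is empty, so the
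likelihood is unchanged, and again $J=1$. Thus $e_n\ge cx^\nu(1-e_n)$, which
implies the claim.
\end{proof}

\begin{remark}[Fixed true trees]
Part (b) holds for arbitrary labels. With $\nu=1$ and uniform features, it shows
that $N(1-\Pi_N(K=k^*))$ is bounded away from zero in probability at every fixed
true tree with $k^*$ leaves. So the rate $N^{-(C-1)/2}$ of \citet{jakaite2026}
does not extend to unknown uniform thresholds when $C\ge4$.
\end{remark}

\section{Rate of Entropy Collapse}
\label{sec:fixed}

For class-probability functions $f,g$ on $[0,1)^d$, let
$h^2(f,g)=\int\|\sqrt{f(x)}-\sqrt{g(x)}\|^2dx$. The laws of $n$ observations under
$f$ and $g$ differ by at most $\sqrt n\,h(f,g)$ in total variation.

\subsection{Lower bounds for every rule}

\begin{proposition}[Two obstructions]\label{prop:lower}
Let $(\tau,\hat k)$ be a rule with error at most $\delta$.

\textup{(a)} Under either prior, $\delta\ge c(1+\E\tau)^{-\kappa}$.

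\textup{(b)} Under a Catalan prior, $\Pp(\tau>N)\ge cN^{-t}-A\delta$ for each
fixed $t>s$ and all integers $N\ge1$.
\end{proposition}

\begin{proof}
(a) Put $p_1=\Pp(K=1)$. We may assume $\E\tau<\infty$ and $\delta\le p_1/8$. Let
$n=\lceil8(1+\E\tau)/p_1\rceil$ and $E=\{\tau\le n,\hat k=1\}$. Then
$\Pp(E\mid K=1)\ge3/4$. Take a compact subset $\Theta$ of the open simplex with
Dirichlet mass at least $3/4$. If $P_\theta$ denotes the one-leaf law, then
$\int_\Theta P_\theta(E)\,\mathrm{Dir}(d\theta)\ge1/2$.

Consider a two-leaf tree whose right leaf has parameter $\theta\in\Theta$ and whose
left leaf has parameter $\theta'$ and volume $U$. If
$U\|\sqrt\theta-\sqrt{\theta'}\|^2\le1/(16n)$, it gives $E$ probability at least
$P_\theta(E)-1/4$. This condition holds when $U\le1/(32n)$, which has probability
at least $cn^{-\nu}$. It also holds when
$\|\sqrt\theta-\sqrt{\theta'}\|^2\le1/(16n)$, which has probability at least
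$cn^{-(C-1)/2}$ uniformly on $\Theta$. Therefore
\[
 \delta\ge\Pp(K=2)\,cn^{-\kappa}\int_\Theta\bigl(P_\theta(E)-\tfrac14\bigr)_+
 \mathrm{Dir}(d\theta)\ge c'n^{-\kappa}.
\]

(b) A leaf of volume at most $1/(2N)$ is empty at time $N$ with probability at
least $1/2$. Hence $\Pp(\cS_{N,1})\ge cN^{-t}$ by Proposition~\ref{prop:small}(b).
By Proposition~\ref{prop:sparse}(a), $\Pp(\cS_{\tau,1})\le A\,\E e_\tau\le A\delta$.
Finally, $\cS_{N,1}\subset\{\tau>N\}\cup\cS_{\tau,1}$.
\end{proof}

\subsection{A tail bound for the entropy}

All our upper bounds come from the next inequality. Its proof uses an estimator
that abstains when the data show a small leaf. As in one-sided inference
\citep{donoho1988}, the estimator reports the least complexity compatible with
the data.

\begin{proposition}[Entropy tail]\label{prop:tail}
Under either prior, let $0<a\le b<\kappa$ and $a<s$. For all $n\ge1$ and $0<x\le1$,
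\begin{equation}
 \Pp(H_n>x)\le A\,n^{-a}x^{-a/b}.
 \label{eq:tail}
\end{equation}
\end{proposition}

\begin{proof}
Put $v=x^{-1/b}/n$, so that the claim reads $\Pp(H_n>x)\le Av^a$. We may assume
that $n$ is large and $v\le1$. Then
\begin{equation}
 v^a\ge v^ax=n^{-b}v^{a-b}\ge n^{-\kappa}.
 \label{eq:vx}
\end{equation}
Choose an integer $k_0\le A\log n$ with $\E[K;K>k_0]\le n^{-\kappa-1}$. Let $f$ be
the true class-probability function.

\emph{Step 1: estimating $f$.}
We use a finite net, as is standard \citep{birge1983}. Fix an integer
$q\ge\kappa+3$. In every tree with at most $k_0$ leaves, round the absolute
thresholds and the probability vectors to multiples of $n^{-q}$. This gives a
family $\mathcal N$ of class-probability functions with
$\log|\mathcal N|\le A(\log n)^2$. If $K\le k_0$, some $f_0\in\mathcal N$ has
$h^2(f,f_0)\le\|f-f_0\|_1\le Ak_0n^{-q}$.

Let $\hat f$ maximise the likelihood over $\mathcal N$. Under $f_0$, Markov's
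inequality for the square root of the likelihood ratio shows that a given $g$ has
likelihood at least that of $f_0$ with probability at most $e^{-nh^2(g,f_0)/2}$.
Take a union bound over $g$, and transfer it to $f$ at a cost of $n\|f-f_0\|_1$.
For $\epsilon^2=A(\log n)^2/n$ with $A$ large, the event
\[
 \cG=\{K\le k_0,\ h(\hat f,f)\le\epsilon\}
\]
then satisfies $\Pp(\cG^c)\le An^{-\kappa-1}$.

\emph{Step 2: an estimator that may abstain.}
Let $\cB$ be the set of trees with leaf parameters that have at most $k_0$ leaves
and lie within $h$-distance $\epsilon$ of $\hat f$. Let $\hat k$ be the least
number of leaves in $\cB$, or $1$ if $\cB$ is empty. Let $\cA$ be the event that
no member of $\cB$ has all its leaves of volume at least $v$. Both $\hat k$ and
$\cA$ are determined by $\cD_n$. On $\cG$ the truth belongs to $\cB$, so
$\hat k\le K$ there, and
\begin{equation}
 \Pp(\cA)\le\Pp(\Vmin<v)+\Pp(\cG^c)\le Av^a.
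 \label{eq:abstain}
\end{equation}

\emph{Step 3: errors without abstention.}
Call a true leaf $\ell$ \emph{masked} if another true leaf $\ell'$ satisfies
\[
 V_\ell\,\|\sqrt{\theta_\ell}-\sqrt{\theta_{\ell'}}\|^2\le8k_0\epsilon^2.
\]
On $\cG$, this holds whenever a single leaf of some $g\in\cB$ meets each of $\ell$
and $\ell'$ in volume at least $V_\ell/k_0$. Indeed, in that case
$4\epsilon^2\ge h^2(f,g)\ge
\frac{V_\ell}{2k_0}\|\sqrt{\theta_\ell}-\sqrt{\theta_{\ell'}}\|^2$.
Note that every true leaf $\ell$ meets some leaf of $g$ in volume at least
$V_\ell/k_0$. Call one such leaf its \emph{host}.

Work on $\cG\cap\cA^c\cap\{\hat k\ne K\}$ and put $v'=v/k_0$. We claim that there
is a non-root node $\eta$ whose parent has volume at least $v'$ and whose largest
leaf is masked.

Suppose first that $\Vmin\ge v'$. Take $g\in\cB$ with fewer than $K$ leaves. Two
true leaves share a host, so the smaller is masked, and we take it as $\eta$.

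Suppose instead that $\Vmin<v'$. Take $g\in\cB$ with all leaves of volume at least
$v$. The host of a true leaf $\ell$ with $V_\ell<v'$ meets some true leaf $\ell'$
in volume at least $v'$, and necessarily $\ell'\ne\ell$. So \emph{every} leaf of
volume below $v'$ is masked. Take any maximal node of volume below $v'$ as $\eta$.
This proves the claim.

Choose $\zeta>0$ with $a'=a+\zeta<s$ and $b'=b+\zeta<\kappa$. The vector
$\sqrt\theta$ has density proportional to $\prod_cz_c^{2\alpha-1}$ on the positive
part of the unit sphere, and this is bounded because $\alpha\ge1/2$. So, given
$T$ with $K\le k_0$, a leaf $\ell$ is masked with probability at most
$Ak_0(k_0\epsilon^2/V_\ell)^{b'}$. The largest leaf of $\eta$ has volume at least
$V_\eta/k_0$. Take a union bound over $\eta$ and integrate out the cut at its
parent $\eta'$, which contributes a factor $2\phi(b')<\infty$. This gives
\begin{align*}
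 \Pp(\cG\cap\cA^c\cap\{\hat k\ne K\})
 &\le A(\log n)^An^{-b'}\,\E\sum_{\eta':V_{\eta'}\ge v'}V_{\eta'}^{-b'}\\
 &\le A(\log n)^An^{-b'}v^{a'-b'}\,\E\sum_{\eta'}V_{\eta'}^{-a'}
 \le A(\log n)^An^{-\zeta}\,v^ax,
\end{align*}
by Proposition~\ref{prop:small}(a) and \eqref{eq:vx}.

\emph{Step 4: from errors to entropy.}
Apply Gibbs' inequality with the mass function
$k\mapsto(1-n^{-\kappa})\mathbf 1\{k=\hat k\}+n^{-\kappa}2^{-k}$. It gives
\[
 H_n\le2n^{-\kappa}+\E\bigl[(K+\kappa\log n)\mathbf 1\{K\ne\hat k\}\mid\cD_n\bigr].
\]
By Steps 1 and 3 and \eqref{eq:vx},
\[
 \E[H_n;\cA^c]\le2n^{-\kappa}+A\log n\;\Pp(\cA^c\cap\{\hat k\ne K\})
 +\E[K;K>k_0]\le Av^ax.
\]
Markov's inequality on $\cA^c$, together with \eqref{eq:abstain}, completes the proof.
\end{proof}

\subsection{The exact exponent}

\begin{theorem}[Fixed-sample rate]\label{thm:fixed}
Under either prior,
\[
 \inf_{\hat k}\Pp\bigl(\hat k(\cD_N)\ne K\bigr)=N^{-\min\{s,\kappa\}+o(1)},
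 \qquad \E H_N=N^{-\min\{s,\kappa\}+o(1)}.
\]
\end{theorem}

\begin{proof}
The infimum equals $\E e_N$, which is at most $\E H_N$.
Proposition~\ref{prop:lower} with $\tau=N$ gives $\E e_N\ge cN^{-\kappa}$ and, for
a Catalan prior, $\E e_N\ge cN^{-t}$ for each $t>s$. For the Chipman prior the
first bound suffices, since $s\ge\kappa$.

Conversely, take $a=b<\min\{s,\kappa\}$ in \eqref{eq:tail}. Integrating
$\min\{1,AN^{-a}/x\}$ over $0<x\le1$ gives $\E\min\{H_N,1\}\le AN^{-a}\log N$.
Gibbs' inequality with $2^{-k}$ gives $H_N\le\E[K\mid\cD_N]$. So, with $k_0$ as above,
\[
 \E[H_N;H_N>1]\le k_0\Pp(H_N>1)+\E[K;K>k_0]\le AN^{-a}\log N.\qedhere
\]
\end{proof}

\begin{remark}[Other weights]
Any data-dependent weights $(\omega_k)$ on tree sizes satisfy
$\E[1-\omega_K]\ge\E e_N$. Hence no weights, WAIC or otherwise, concentrate on the
true size with a better exponent on average over the prior.
\end{remark}

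\section{Optimal Sequential Commitment}
\label{sec:sequential}

\begin{theorem}[Sequential rate]\label{thm:seq}
Under either prior, put $\sigma=\max\{1/s-1,\,1/\kappa\}$. As $\delta\to0$,
\[
 \inf\{\E\tau:(\tau,\hat k)\text{ has error at most }\delta\}=\delta^{-\sigma+o(1)}.
\]
The exponent is attained by reporting the posterior mode at time
\begin{equation}
 \tau^{(y)}=\min\bigl\{n\ge1:\min\{H_n,1\}\le yn\bigr\},
 \label{eq:linear}
\end{equation}
for a suitable slope $y=y(\delta)\in(0,1)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lower}(a) gives $\E\tau\ge c\delta^{-1/\kappa}$ for small
$\delta$, which settles the lower bound for the Chipman prior. For a Catalan prior
and $t>s$, take $N=\lfloor c'\delta^{-1/t}\rfloor$ with $c'$ small.
Proposition~\ref{prop:lower}(b) gives $\Pp(\tau>N)\ge\delta$, so
$\E\tau\ge c\delta^{1-1/t}$. Let $t$ decrease to $s$.

For the upper bound fix $0<a<1/(1+\sigma)=\min\{s,\kappa/(1+\kappa)\}$. Choose
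$b<\kappa$ with $a(1+1/b)<1$. Since $\tau^{(y)}\le\lceil1/y\rceil$,
inequality~\eqref{eq:tail} gives
\[
 \E\tau^{(y)}\le1+\sum_{1\le n<1/y}\Pp(H_n>yn)
 \le1+Ay^{-a/b}\sum_{1\le n<1/y}n^{-a(1+1/b)}\le Ay^{a-1}.
\]
The error is $\E e_{\tau^{(y)}}\le y\,\E\tau^{(y)}\le Ay^a$. With
$y=(\delta/A)^{1/a}$ the error is at most $\delta$ and the expected sample size is
$O(\delta^{1-1/a})$. Let $a$ increase to $1/(1+\sigma)$.
\end{proof}

The rule \eqref{eq:linear} controls the error on average. On rare data sets it
stops while the posterior is still uncertain. The next section shows that, when
$s<1$, every rule with finite expected sample size must sometimes do so.

\section{Commitment at a Fixed Threshold}
\label{sec:threshold}

\subsection{Passing uncertainty to a smaller cell}

Fix a Catalan prior and $t>s$. For a large integer $L$ put
\[
 m=\lceil(\log L)^2\rceil,\qquad M=100\cdot3^d\,m.
\]
The constants $c,A$ below do not depend on $L$. For a box $B$, let $\cE_B$ be the
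event that some leaf is contained in $B$ and has volume at least $|B|/M$. Call $B$
\emph{live} at time $n$ if it contains fewer than $M$ of $X_1,\dots,X_n$ and
$\Pi_n(\cE_B)\ge1/2$.

\begin{proposition}[One stage]\label{prop:stage}
For every large $L$ there is $\delta_0>0$ with the following property. Fix any $n$,
any data $\cD_n$ and any box $B$ that is live at time $n$. Put
\[
 u=\frac{|B|}{M^2L},\qquad n'=n+\lceil12\cdot2^dm/u\rceil.
\]
With conditional probability at least $L^{-t}$, we have $e_i>\delta_0$ for all
$n\le i\le n'$, and some box of volume at most $u$ is live at time $n'$.
\end{proposition}

\begin{proof}
All probabilities are conditional on $\cD_n$. Divide each side of $B$ into $24M^2L$
equal parts. A \emph{candidate} is a box $B'\subset B$ with corners on this grid
that contains none of $X_1,\dots,X_n$ and has $2^{-d}u/6\le|B'|\le u$. There are at
most $(24M^2L)^{2d}$ candidates.

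The \emph{core} $I$ of a candidate $B'$ is the product of the middle thirds of its
sides. An observation in $B'$ is \emph{discordant} if
$\mathbf 1\{Y=1\}\ne\mathbf 1\{X\in I\}$. The candidate \emph{passes} if at time
$n'$ it contains at least $m$ and fewer than $M$ observations, none of them
discordant.

\emph{Step 1: a suitable candidate has enough posterior mass.}
Let $F$ be the event that, for some candidate $B'$, the event $\cE_{B'}$ holds and,
given $(T,\theta)$, an observation falling in $B'$ is discordant with probability
at most $2/M$. We show that for large $L$
\begin{equation}
 \Pi_n(F)\ge6L^{-t}.
 \label{eq:F}
\end{equation}
Fix $t'\in(s,t)$ and take $\rho,j,\cR$ from Proposition~\ref{prop:small}(b) for
$t'$. In each $T\in\cE_B$ designate the leftmost leaf $\ell\subset B$ of volume at
least $|B|/M$. Graft onto it in three parts.

(i) The leaf $\ell$ has fewer than $M$ points. Their first coordinates leave a gap,
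so $\ell$ contains a slab of volume exactly $|B|/M^2$ with no point strictly between
its two faces. Make two cuts along coordinate~1, one inside the first third of the
slab and one inside its last third. The middle cell is empty and has volume between
$|B|/(3M^2)$ and $|B|/M^2$.

(ii) Graft a tree of $\cR$ onto the middle cell. Let $Q$ be its leftmost leaf of
relative volume in $[1/(2L),1/L]$, so that $u/6\le|Q|\le u$. Each side of $Q$ is at
least $|Q|/|B|$ times the corresponding side of $B$, hence at least four grid steps
long. The largest grid box $B'\subset Q$ therefore keeps at least half of each side,
and is a candidate.

(iii) Make $2d$ cuts in $Q$ that isolate a leaf $I'$ inside the core $I$ of $B'$.
Require each face of $I'$ to lie within a fraction $1/(2dM)$ of the side of $I$
from the corresponding face of $I$. Then $|I\setminus I'|\le|I|/M$ and
$|I'|\ge|B'|/M$, so $\cE_{B'}$ holds.

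Each cut in (i) and (iii) has an admissible interval of fractions of length at least
$c/M^2$. The Beta law gives every interval of length $g$ in $[0,1]$ mass at least
$cg^{\max\{\nu,1\}}$. A given graft arises from at most $j$ members of $\cR$, one for
each position of $Q$. So the set $\cR_T$ of grafts satisfies
\[
 \lambda_\rho(\cR_T)\ge cM^{-A}\lambda_\rho(\cR)/j\ge M^{-A'}L^{-t'}.
\]
The points of $\ell$ fall into at most two new leaves, so \eqref{eq:split} gives
$\cL_n(T\oplus R)\ge M^{-A}\cL_n(T)$.

In the resulting tree, the node where grafting began lies in $B$, has volume at least
$|B|/M$, and has exactly $j+2d+2$ leaves. Distinct nodes with equally many leaves are
disjoint, so there are at most $M$ such nodes. Lemma~\ref{lem:graft} applies with
$J=M$. As $\Pi_n(\cE_B)\ge1/2$, the resulting trees have posterior mass at least
$M^{-A}L^{-t'}$.

Given such a tree, the $2d+1$ leaves in $Q$ are empty, so their parameters are
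independent with the prior law. With probability at least $M^{-A}$, class~1 has
probability at least $1-1/M$ in $I'$ and at most $1/M$ in the other $2d$ leaves.
Then $F$ holds. Since $M=O((\log L)^2)$ and $t'<t$, this proves \eqref{eq:F}.

\emph{Step 2: a suitable candidate often passes.}
Fix parameters in $F$ and a candidate $B'$ that witnesses $F$. The number $Z$ of new
points in $B'$ is binomial, with $2m\le\E Z\le13\cdot2^dm\le M/10$. By Chebyshev's
inequality $\Pp(Z<m)\le2/m\le1/5$. By Markov's inequality $\Pp(Z\ge M)\le1/10$, and a
discordant point occurs with probability at most $(M/10)(2/M)=1/5$. So $B'$ passes
with probability at least $1/2$. Therefore the event
\[
 G=\{\text{some candidate $B'$ passes and $\cE_{B'}$ holds}\}
\]
has probability at least $3L^{-t}$.

\emph{Step 3: passing makes a candidate live.}
Fix a candidate $B'$ with core $I$, and a tree $T\notin\cE_{B'}$. We claim that,
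given $T$, the first $m$ observations falling in $B'$ include no discordant one with
probability at most $(1-3^{-d}/8)^m$.

Suppose first that leaves not contained in $B'$ cover at least half of $I$. If such a
leaf $\ell$ meets $I$, then one of its sides contains an outer third of the
corresponding side of $B'$. Hence $|\ell\cap(B'\setminus I)|\ge|\ell\cap I|$. For any
leaf parameters, the probability of discordance is thus at least
\[
 \frac1{|B'|}\sum_{\ell\not\subset B'}
 \Bigl[(1-\theta_{\ell1})\,|\ell\cap I|+\theta_{\ell1}\,|\ell\cap(B'\setminus I)|\Bigr]
 \ge\frac{3^{-d}}2,
\]
and the claim follows.

Otherwise, leaves contained in $B'$ cover at least half of $I$. They are empty at time
$n$, and each has volume below $|B'|/M$. After fewer than $m$ observations in $B'$,
those still empty cover a part of $I$ of volume at least
$(3^{-d}/2-m/M)|B'|\ge3^{-d}|B'|/4$. The first label in an empty leaf is uniform on the
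$C$ classes, so it differs from $1$ with probability at least $1/2$. Each successive
observation in $B'$ is therefore discordant with conditional probability at least
$3^{-d}/8$. This proves the claim.

Passing is determined by $\cD_{n'}$, so
\[
 \Pp\bigl(B'\text{ passes},\ \Pi_{n'}(\cE_{B'})<\tfrac12\bigr)
 \le2\,\Pp\bigl(B'\text{ passes},\ T\notin\cE_{B'}\bigr)\le2(1-3^{-d}/8)^m.
\]
Since $m\ge(\log L)^2$, the sum of this bound over all candidates is at most $L^{-t}$
for large $L$. Outside an event of that probability, every passing candidate is live
at time $n'$.

\emph{Step 4: the posterior stays uncertain meanwhile.}
Put $\delta_0=L^{-t}/A_M$, with $A_M$ from Proposition~\ref{prop:sparse}(a). Let
$\tau$ be the first $i\ge n$ with $e_i\le\delta_0$. On $G$ some leaf lies in a passing
candidate, so $\cS_{i,M}$ holds for every $i\le n'$. Hence
\[
 \Pp(G,\ \tau\le n')\le\sum_{i=n}^{n'}
 \E\bigl[\mathbf 1\{\tau=i\}\,\Pi_i(\cS_{i,M})\bigr]\le A_M\delta_0=L^{-t}.
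\]
Removing from $G$ the exceptional events of Steps 3 and 4 leaves probability at
least $L^{-t}$.
\end{proof}

\subsection{The waiting time}

Let $\tau_\delta=\inf\{n\ge0:H_n\le\delta\}$ for $0<\delta\le1$.

\begin{theorem}[Tail of the commitment time]\label{thm:threshold}
\textup{(a)} Under a Catalan prior, for every $t>s$ there are $\delta_0,c>0$ such that
\[
 \Pp(e_n>\delta_0\text{ for all }n\le N)\ge cN^{-t}\qquad(N\ge1).
\]
In particular $\Pp(\tau_\delta>N)\ge cN^{-t}$ for every $\delta\le\delta_0$.

\textup{(b)} Under either prior, $\Pp(\tau_\delta>N)\le AN^{-a}/\delta$ for each
$0<a<\min\{s,\kappa\}$. In particular $\tau_\delta$ is almost surely finite.
\end{theorem}

\begin{proof}
(a) Fix $L$ so large that Proposition~\ref{prop:stage} applies and
$\Pp(K\le M)\ge1/2$. Then $[0,1)^d$ is live at time $0$. Apply the proposition
repeatedly, each time selecting the first live candidate in a fixed order. The first
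$i$ stages all succeed with probability at least $L^{-ti}$. Stage $i$ has
$u\le L^{-i}$, so it ends after time $L^i$. Taking the least $i\ge1$ with $L^i\ge N$
gives the claim with $c=L^{-t}$. The last assertion uses $e_n\le H_n$.

(b) Use $\Pp(\tau_\delta>N)\le\Pp(H_N>\delta)$ and \eqref{eq:tail} with $a=b$.
\end{proof}

When $s\le\kappa$, the exponents in (a) and (b) meet as $\delta\to0$. This includes
uniform thresholds with $C\ge3$, where the limiting tail exponent is $\sqrt{1-r}$.

\begin{corollary}[Infinite expected commitment time]\label{cor:infinite}
Consider a Catalan prior, and put $r_c=0$ for $\nu\le1$ and
$r_c=1-\bigl(\nu/(2\nu-1)\bigr)^2$ for $\nu>1$.

\textup{(a)} If $r>r_c$, there is $\delta_0>0$ such that every rule with
$\Pp(\hat k\ne K\mid\cD_\tau)\le\delta_0$ almost surely has $\E\tau=\infty$. In
particular $\E\tau_\delta=\infty$ for all $\delta\le\delta_0$. For uniform thresholds
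this applies to every $r\in(0,1)$, $C\ge2$ and $d\ge1$.

\textup{(b)} If $r<r_c$ and $C\ge4$, then $\E\tau_\delta<\infty$ for every $\delta$.
\end{corollary}

\begin{proof}
For $\nu\le1$ we have $s<\nu\le1$. For $\nu>1$ we have $\phi(1)=(2\nu-1)/(\nu-1)$, so
\eqref{eq:exponents} gives $s<1$ when $r>r_c$ and $s>1$ when $r<r_c$. In case (a) the
rule has $e_\tau\le\delta_0$, and Theorem~\ref{thm:threshold}(a) with $t=1$ gives
$\sum_N\Pp(\tau>N)=\infty$. In case (b) we have $\min\{s,\kappa\}>1$, and the bound of
Theorem~\ref{thm:threshold}(b) is summable for a suitable $a>1$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Decision-theoretic implications.}
Table~\ref{tab:rates} evaluates the exponents. Sequential sampling improves the
exponent exactly when $s<\kappa$, that is, when rare deep trees dominate the error.
The form of the guarantee matters more. With uniform thresholds and a Catalan prior,
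an average error of $\delta$ has polynomial cost. For small $\delta$, a posterior error
of at most $\delta$ at every commitment has infinite expected cost.

\begin{table}[ht]
\centering
\caption{The least (expected) sample size for error $\delta$ is $\delta^{-q+o(1)}$.
Values are for uniform thresholds and $C\ge3$, from Theorems~\ref{thm:fixed}
and~\ref{thm:seq}.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Prior & $r$ & $s$ & $q$, fixed sample & $q$, sequential\\
\midrule
Catalan, law of $K$, $\gamma=1$ & 0.092 & 0.953 & 1.05 & 1\\
Catalan, mass per shape, $\gamma=1$ & 0.368 & 0.795 & 1.26 & 1\\
Catalan, mass per shape, $\gamma=0.1$ & 0.905 & 0.308 & 3.24 & 2.24\\
Chipman & -- & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Prior choice.}
With uniform thresholds, increasing $\gamma$ moves $s$ towards $1$ but never removes
the infinite mean. Discouraging cuts near cell boundaries, as \citet{green1995} did for
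change points, can remove it. For $\nu=2$ and $C\ge4$ the critical rate is $r_c=5/9$.

\paragraph{Limitations.}
Apart from the pointwise bounds of Proposition~\ref{prop:sparse}, the results average
over the prior, so each prior is judged on the trees it generates. They concern the
identification of $K$, and the leaves responsible for $s$ are too small to matter much
for prediction. We assume uniform features and no minimum leaf volume in the generating
tree. Logarithmic factors are not determined, and the $\delta_0$ given by our proof is
very small. We do not settle whether $\E\tau_\delta$ is finite when $s=1$, which
includes the Chipman prior with uniform thresholds, or when $s>1$ and $C\le3$.

\end{document}
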